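# THE WORST CASE COST OF COMPUTING STATIONARY DISTRIBUTIONS OF CONTRACTIVE GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

We study Markov models on $\mathbb R^k$ with additive standard normal shocks whose law of motion is a Euclidean contraction of modulus $1-1/\tau$. For each $\theta\in(0,1)$, all large $\tau$, and $k\ge(\log\tau)^{120/\theta}$, every algorithm needs more than $\tau^{1-\theta}$ model evaluations in the worst case to estimate one stationary probability with mean error below $0.4$. For explicitly given models, with $k$ part of the input and $\tau$ written in binary, the problem is PSPACE-complete. Conversely, a widened look ahead estimator computes the stationary density of any fixed number of coordinates, to fixed $L_1$ accuracy, from $\tau\cdot\mathrm{poly}(k,\log\tau)$ evaluations.

KEYWORDS: Markov processes, simulation, persistence, computational complexity.

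## 1. INTRODUCTION

STATIONARY DISTRIBUTIONS are commonly computed by simulation, and simulation is slow when the state is persistent. A model that remembers its initial condition for $\tau$ periods must be run about that long to produce one useful draw. This paper asks whether any method can avoid that cost.

The setting is as follows. For $\tau\ge2$, let $\mathcal M(k,\tau)$ be the set of maps $\mu:\mathbb R^k\to\mathbb R^k$ such that
$$
\mu(0)=0,\qquad |\mu(x)-\mu(x')|\le(1-1/\tau)|x-x'|,
$$
where $|\cdot|$ is the Euclidean norm. Each such map defines a model
$$
X_{t+1}=\mu(X_t)+U_{t+1},\qquad (U_t)\overset{\rm IID}{\sim}N(0,I_k). \tag{1}
$$
This is the running example of Stachurski and Martin (2008), with their growth condition strengthened to contraction.[1] It has a unique stationary density $\psi$. If $X\sim\psi$ and $\psi_T$ is the density of $X_T$ given $X_0=0$, then
$$
\mathbb E|X|^2\le k\tau,\qquad \|\psi_T-\psi\|_1\le\sqrt{k\tau}\,e^{-T/\tau}. \tag{2}
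$$
The second bound follows by driving two paths with the same shocks and using $\|N(u,I)-N(u',I)\|_1\le|u-u'|$.

There are good reasons to hope for a cost far below $\tau$. When the steady state of a Euclidean contraction is unknown, ellipsoid methods find it with a number of evaluations polynomial in $k$ and $\log\tau$ (Huang, Khachiyan, and Sikorski (1999)). When $\mu$ is linear, $k$ evaluations determine $\psi$. A contractive diffusion with gradient drift has a log-concave stationary density, and such densities can be sampled at a cost polynomial in the dimension and the logarithm of the conditioning (Lovász and Vempala (2007)).

It is also unclear whether a cost near $\tau$ suffices for a whole density. Let $\psi^{(m)}$ be the stationary density of the first $m$ coordinates, and let $x^{(m)}$ denote those coordinates of a vector $x$. The look ahead estimator of Henderson and Glynn (2001) averages the densities $N(\mu(X^i)^{(m)},I_m)$ over simulated states $X^1,\dots,X^n$. Stachurski and Martin (2008) and Braun, Li, and Stachurski (2012) proved global $n^{-1/2}$ convergence of such estimators for a fixed model. In $L_1$, however, this estimator can need $n$ of order $\tau^{m/2}$.[2] We therefore consider a *widened look ahead estimator* (WLAE), with parameters $n,J,T,h$:

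> draw $X^1,\dots,X^{n+2J}$ independently, each by running (1) for $T$ periods from $0$;
> **for** $j$ in $1,\dots,J$ **do** set $\Delta_j\leftarrow(X^{n+2j}-X^{n+2j-1})^{(m)}$;
> set $S\leftarrow\sum_j\Delta_j\Delta_j^\top$;
> **return** the density $\hat\psi:=n^{-1}\sum_{i=1}^nN(\mu(X^i)^{(m)},\,I_m+h^2S)$.

Section 2 shows that no algorithm can guarantee a cost of $\tau^{1-\theta}$, even in dimension polylogarithmic in $\tau$, where the steady state is exponentially cheaper to find.[3] Section 3 shows that the WLAE costs $\tau$ times a factor polynomial in $k$ and $\log\tau$, for fixed $m$ and accuracy. Over a range of dimensions, the two results identify the optimal exponent of $\tau$ and show that simulation attains it.

[1] The condition $\mu(0)=0$ places the steady state at the origin. Shocks $\Sigma U_t$ with $\Sigma$ invertible are covered by a change of variables, provided contraction holds in the norm $|\Sigma^{-1}x|$.

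[2] For $\mu(x)=(1-1/\tau)x$ we have $\psi^{(m)}\le(\pi\tau)^{-m/2}$. The estimator puts mass at least $3/4$ on $n$ balls of radius $2\sqrt m$. Its $L_1$ error therefore exceeds $1$ unless $n\ge c_m\tau^{m/2}$, where $c_m>0$.

[3] The closest lower bounds we know concern dynamics that need not contract. Zhou and Suzuki (2026) proved a bound linear in the condition number, in polylogarithmic dimension, for sampling under a log-Sobolev inequality. Braverman, Rojas, and Schneider (2017) obtained space bounds for general maps with small Gaussian noise. For log-concave lower bounds see Chewi et al. (2023), and for the complexity of contraction fixed points in economics see Rust, Traub, and Woźniakowski (2002).

## 2. COST OF COMPUTATION, LOWER BOUNDS

The lower bounds concern a single number,
$$
p(\mu):=\int_{\{x_1>0\}}\psi(x)\,dx .
$$
An algorithm knows $k$ and $\tau$ and learns about $\mu$ through *queries*. A query at $x$ returns the restriction of $\mu$ to the unit ball around $x$, and so reveals $\mu(x)$ and any derivatives at $x$. Queries may be adaptive and randomized. All other computation is free.

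We encode a labeled tree in a stationary distribution. Let $\mathbb F$ be the field with $B=2^r$ elements, and let $\mathcal C$ be the set of polynomials over $\mathbb F$ of degree at most $D<B$. The *nodes of height* $j\in\{0,\dots,d\}$ are the tuples $\alpha\in\mathbb F^{d-j}$. Those of height $0$ are the leaves, and the empty tuple is the root. The children of an internal node $\alpha$ are the nodes $(b,\alpha)$, $b\in\mathbb F$.

Each internal node has a *rule* $R_\alpha:\mathcal C\to\mathbb F$. A labeling $L$ of the nodes by elements of $\mathbb F$ is *consistent* if the root has label $0$ or $1$ and, for every internal $\alpha$, there is a $c_\alpha\in\mathcal C$ with
$$
L(b,\alpha)=c_\alpha(b)\quad(b\in\mathbb F),\qquad L(\alpha)=R_\alpha(c_\alpha).
$$

The model that evaluates this tree has three parts. Linear *clocks* turn the shocks into a random path from the root to a leaf, whose lower branches change much faster than its upper ones. At each height, a *register* collects the labels of the current node's children as the path visits them. A *decoder* then applies the rule and passes the result upward.

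The difficulty is that a contraction cannot amplify a signal, so each height may lose only a fraction $O(1/d)$ of it. The register meets this requirement because its rates of reading and writing are matched. The decoder meets it because distinct polynomials of low degree disagree at most points. The Appendix carries this out and proves the following result.

**PROPOSITION 1:** *There is an integer $C_0$ with the following property. Let $d,D\ge1$ and $B=2^r\ge8(C_0d)^3D$, and fix the rules. For some $k\le B^{10}$ and for*
$$
\tau=B^{21}\big((C_0d)^9r^2B\big)^d,
$$
*one can assign to each consistent labeling a model $\mu\in\mathcal M(k,\tau)$ so that:*

*(i) $p(\mu)\ge0.9$ if the root has label $1$, and $p(\mu)\le0.1$ if it has label $0$;*

*(ii) the answer to a query at $x$ depends on the labeling only through the label of one leaf, and that leaf is determined by $x$.*

Secret sharing (Shamir (1979)) gives random labelings in which nothing can be learned about the root from fewer than $(D+1)^d$ leaves. When $B$ is a large power of $d$, this number is nearly $\tau$.

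**THEOREM 1:** *For each $\theta\in(0,1)$ there is a $\tau_\theta$ such that the following holds whenever $\tau\ge\tau_\theta$ and $k\ge(\log\tau)^{120/\theta}$. If an algorithm makes at most $\tau^{1-\theta}$ queries and returns an estimate $\hat p$, then*
$$
\mathbb E|\hat p-p(\mu)|\ge0.4\quad\text{for some }\mu\in\mathcal M(k,\tau).
$$

For comparison, the constant estimate $1/2$ has error at most $0.5$.

Knowing the formula for $\mu$ does not remove the difficulty. Call a family $\mu_z\in\mathcal M(k_z,\tau_z)$, indexed by binary strings $z$, *explicit* if it satisfies two conditions. The integers $k_z$ (in unary) and $\tau_z$ (in binary) are computable in polynomial time. At rational $x$, the vector $\mu_z(x)$ is computable to within $2^{-q}$ in time polynomial in $q$ and the lengths of $z$ and $x$. The arithmetization of quantified Boolean formulas (Shamir (1992), Shen (1992)) produces consistent labelings, and this leads to the next theorem.

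**THEOREM 2:** *A language $\mathcal L$ is in PSPACE if and only if there is an explicit family with $p(\mu_z)\ge0.9$ for $z\in\mathcal L$ and $p(\mu_z)\le0.1$ for $z\notin\mathcal L$.*

## 3. COST OF COMPUTATION, UPPER BOUND

The shocks in (1) have unit scale, while $\psi$ may spread over a distance of order $\sqrt\tau$ in some directions. Widening the look ahead kernel is useful only if $\psi$ is regular at the scale of its own spread. Contraction alone guarantees this. Let
$$
\omega(v):=\|\psi(\cdot+v)-\psi\|_1 .
$$
A convex combination of two paths of (1) is almost a path of (1), in a sense that depends on the variance of the shocks but not on $\tau$. A coupling turns this observation into the following bound.

**THEOREM 3:** *Let $\mu\in\mathcal M(k,\tau)$, and let $X,X'$ be independent draws from $\psi$. For $0<h\le1/2$,*
$$
\mathbb E\,\omega\big(h(X-X')\big)\le7\sqrt{kh\log(\tau/h)} .
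$$

Theorem 3 controls the bias of the WLAE. Its variance is controlled by the fact that a translate of the ellipsoid defined by $S$ contains most of the mass. Write $\Lambda:=1+\log\tau$.

**THEOREM 4:** *Let $\mu\in\mathcal M(k,\tau)$, $1\le m\le k$, $J\ge m$, and $h>0$. The WLAE satisfies*
$$
\mathbb E\|\hat\psi-\psi^{(m)}\|_1\le7J\sqrt{k\Lambda}\,h^{1/4}+\frac{4m}J+\frac{(1+1/h)^m}{\sqrt n}+(n+2J)\sqrt{k\tau}\,e^{-T/\tau}. \tag{3}
$$
*For each $\varepsilon\in(0,1)$, parameters depending only on $(k,\tau,m,\varepsilon)$ give mean error at most $\varepsilon$ with at most $\tau(k\Lambda/\varepsilon)^{Cm}$ evaluations of $\mu$, where $C$ is an absolute constant.*

Let $Q(k,\tau,m,\varepsilon)$ be the least number of queries with which some algorithm estimates $\psi^{(m)}$, with mean $L_1$ error at most $\varepsilon$, for every $\mu\in\mathcal M(k,\tau)$. Integrating a density estimate over $\{x_1>0\}$ estimates $p(\mu)$ with no larger error, so Theorems 1 and 4 combine as follows.

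**COROLLARY 1:** *Fix $m\ge1$ and $\varepsilon\in(0,0.4)$. Let $\tau\to\infty$, with $\log k/\log\log\tau\to\infty$ and $\log k/\log\tau\to0$. Then*
$$
Q(k,\tau,m,\varepsilon)=\tau^{1+o(1)},
$$
*and the WLAE attains this order.*

By footnote 2, the ordinary look ahead estimator does not attain it when $m\ge3$.

These results have limits. The lower bounds are worst case statements about artificial models whose dimension grows with $\tau$. We do not determine the optimal cost for fixed $k$. The upper bound is exponential in $m$, and its dependence on $\varepsilon$ is worse than the $\varepsilon^{-2}$ of a parametric rate.

## APPENDIX

Below, $C$ denotes absolute constants that may change from line to line, and $\|Y\|:=(\mathbb E|Y|^2)^{1/2}$ for a random vector $Y$.

We begin with a version of the shifted coupling of Arnaudon, Thalmaier, and Wang (2006) and Altschuler and Chewi (2024).

**LEMMA 1:** *Let $\mu\in\mathcal M(k,\tau)$. Let $Z_t,Y_t$ be square integrable and adapted to $(\mathcal F_t)$, with $Z_{t+1}=Y_t+U_{t+1}$ and $U_{t+1}\sim N(0,I_k)$ independent of $\mathcal F_t$. Let $W_0\sim\psi$ be $\mathcal F_0$-measurable. For $0\le t<T$ define*
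$$
f_t=Y_t-\mu(W_t),\qquad W_{t+1}=\mu(W_t)+\frac{f_t}{T-t}+U_{t+1},\qquad \gamma_t=|f_t|^2-|Z_t-W_t|^2 .
$$
*Then the density $\zeta$ of $Z_T$ satisfies*
$$
\|\zeta-\psi\|_1^2\le\frac{\|Z_0-W_0\|^2}T+\sum_{t<T}\frac{\mathbb E\gamma_t}{T-t}.
$$

PROOF: With $n=T-t$ we have $Z_{t+1}-W_{t+1}=(1-1/n)f_t$. Hence $W_T=Z_T$ and
$$
\frac{|f_t|^2}{n^2}+\frac{|Z_{t+1}-W_{t+1}|^2}{n-1}=\frac{|f_t|^2}n=\frac{|Z_t-W_t|^2+\gamma_t}n,
$$
where the second term is read as $0$ if $n=1$. Summing over $t$ shows that the claimed bound equals $\sum_t\|f_t\|^2/(T-t)^2$.

The process $W$ follows (1) with shocks $U_{t+1}+f_t/(T-t)$. Compare the joint law of $W_0$ and these shocks with $\psi\otimes N(0,I_k)^{\otimes T}$. By the chain rule and convexity, the relative entropy is at most $\frac12\sum_t\|f_t\|^2/(T-t)^2$. Under the product law, the terminal state has density $\psi$. Data processing and Pinsker's inequality complete the proof. ∎

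### Proof of Proposition 1

Let $C_0\ge40$ be an integer, to be fixed in Step 4. The constants $C$ do not depend on it. Set
$$
\eta=\frac1{C_0d},\quad A=\frac B\eta,\quad H=\frac{AB}\eta,\quad N=B^8,\quad G=\frac{r^2B}{\eta^9},\quad \ell_j=G^j,\quad \lambda_j=\frac{\eta^4}{B\ell_j}.
$$
Thus $\tau=B^{21}G^d$. We will use the bounds
$$
D/B\le\eta^3/8,\qquad 1/\eta\le B^{1/3}/2,\qquad r\le2B^{1/3},\qquad rd\le B^{2/3}/40 .
$$

*Step 1: The model.* The state consists of a scalar $o$, which is its first coordinate, together with $r$ clocks and one register for each height $j=1,\dots,d$. A clock is a vector in $\mathbb R^N$. The register $w_j$ has $B$ blocks $w_{j,b}\in\mathbb R^{\mathbb F}$, indexed by $b\in\mathbb F$. Hence $k=1+rdN+dB^2\le B^{10}$. We define a map $\mu_0:x\mapsto x^+$ and set $\mu=(1-1/\tau)\mu_0$.

For a clock $u$ of height $j$, put $\rho=1-1/\ell_j$, $\sigma=\sqrt{1-\rho^2}$, $z_0=0$, and
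$$
u_i^+=\rho u_i-\sigma z_{i-1},\qquad z_i=\sigma u_i+\rho z_{i-1}\qquad(i=1,\dots,N).
$$
The clock's *signal* is $z_N$. This is a lossless cascade of the kind used in filter design (Vaidyanathan (1993)). It is linear and consists of plane rotations, so
$$
|u^+|^2+z_N^2=|u|^2 . \tag{4}
$$
Let $s_j\in\mathbb R^r$ collect the signals of height $j$. Write $s=(s_1,\dots,s_d)$ and $s_{>j}=(s_{j+1},\dots,s_d)$. Identify $\mathbb F$ with $\{-1,1\}^r$ as a set, and put $b_j=\operatorname{sgn}s_j$, where $\operatorname{sgn}0=1$. The current node of height $j$ is $\alpha_j=(b_{j+1},\dots,b_d)$.

For a vector $z$ of any length, define the gate
$$
\chi(z)=\min_i\min\{1,(|z_i|/H-1)_+\},
$$
with $\chi=1$ for the empty vector. It is $1/H$-Lipschitz and vanishes on the boundary of every orthant. Consequently, for any vector-valued function $f$ of sign patterns,
$$
z\mapsto\chi(z)f(\operatorname{sgn}z)\ \text{ is Lipschitz with constant }\max|f|/H. \tag{5}
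$$

Let $(e_\beta)$ be the standard basis of $\mathbb R^{\mathbb F}$. Associate with $c\in\mathcal C$ the unit vector $\bar c=B^{-1/2}(e_{c(b)})_{b\in\mathbb F}$. Distinct polynomials agree at no more than $D$ points, so $0\le\langle\bar c,\bar c'\rangle\le\eta^3/8$ for $c\ne c'$. The decoder $\Phi_\alpha(y)\in\mathbb R^{\mathbb F}$ has coordinates
$$
\Phi_\alpha(y)_\beta=\max_{c:\,R_\alpha(c)=\beta}\big(\langle y,\bar c\rangle-\eta A\big)_+,
$$
where an empty maximum is $0$. Note that
$$
\Phi_\alpha(A\bar c)=(1-\eta)Ae_{R_\alpha(c)} . \tag{6}
$$

Let $\Pi$ be the projection onto the centered ball of radius $2A$. For $j=1,\dots,d$, define
$$
y_j=\Pi\big(\sqrt{2\lambda_j}\,w_j\big),\qquad v_0=\chi(s)Ae_{L(\alpha_0)},\qquad v_j=(1-2\eta)\chi(s_{>j})\Phi_{\alpha_j}(y_j). \tag{7}
$$
With $\kappa_{j,b}=B\lambda_j\chi(s_j)\mathbf 1\{b_j=b\}$, the remaining updates are
$$
w_{j,b}^+=\frac{1-\lambda_j}{\sqrt{2\lambda_j}}\Big[(1-\kappa_{j,b})y_{j,b}+\frac{2\kappa_{j,b}}{\sqrt B}v_{j-1}\Big],\qquad o^+=\frac{\langle v_d,e_1-e_0\rangle}{\sqrt2}. \tag{8}
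$$

Clearly $\mu_0(0)=0$, and the labeling enters only through $v_0$. If $|x'-x|\le1$, then $|s'-s|\le1$ by (4). Since $H>1$, either $\chi(s')=0$ or $s'$ has the same signs as $s$. This proves (ii).

*Step 2: The map $\mu_0$ is nonexpansive.* We first show that $\Phi_\alpha$ is $\sqrt{1+\eta}$-Lipschitz on $\{|y|\le2A\}$, using the counting argument behind the bound of Johnson (1962).

Call $c$ active at $y$ if $\langle y,\bar c\rangle\ge\eta A$. If $q$ polynomials are active, the Gram matrix of their vectors has norm at most $1+q\eta^3/8$. Therefore
$$
q\eta^2A^2\le(1+q\eta^3/8)\,4A^2 .
$$
This gives $q\le8/\eta^2$, so the Gram norm is at most $1+\eta$. Along a segment in the ball, $\Phi_\alpha$ is continuous and piecewise affine. On each piece, its nonzero coordinates are $\langle y,\bar c\rangle-\eta A$ for distinct active $c$. The Lipschitz bound follows. Since $\Phi_\alpha(0)=0$, we also have $(1-2\eta)|\Phi_\alpha|\le2A$ on the ball, and so $|v_j|\le2A$.

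Now regard $(w_j^+,v_j)$ as a function of free arguments $(w_j,v_{j-1},s)$ with $|v_{j-1}|\le2A$. Let $\delta$ denote differences between two choices of arguments, and write $\lambda=\lambda_j$. We prove a dissipation inequality in the sense of Willems (1972):
$$
|\delta w_j^+|^2+(1+\eta)|\delta v_j|^2\le|\delta w_j|^2+(1+\eta)|\delta v_{j-1}|^2+38\eta|\delta s|^2. \tag{9}
$$

Write the change in the vector of square brackets in (8) as $P+E$. Here $P$ comes from changing $(y_j,v_{j-1})$ at fixed $s$, and $E$ comes from then changing $s$. For $\kappa\in[0,1]$, the identity $(1-\kappa)^2+\kappa(2-\kappa)=1$ and Cauchy–Schwarz give
$$
|(1-\kappa)y+\kappa v|^2\le|y|^2+\frac\kappa{2-\kappa}|v|^2 .
$$
At most one $\kappa_{j,b}$ is nonzero, and it is at most $B\lambda\le\eta^4$. Hence
$$
|P|^2\le|\delta y_j|^2+2\lambda(1+\eta)|\delta v_{j-1}|^2 .
$$
Since $|2v_{j-1}/\sqrt B-y_{j,b}|\le6A$, (5) gives $|E|\le6AB\lambda|\delta s|/H=6\lambda\eta|\delta s|$. Moreover,
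$$
|P+E|^2\le(1+\eta\lambda)|P|^2+\frac2{\eta\lambda}|E|^2,\qquad (1-\lambda)^2(1+\eta\lambda)\le1-2\lambda(1-\eta).
$$
Combining these bounds with $|\delta y_j|^2\le2\lambda|\delta w_j|^2$ yields
$$
|\delta w_j^+|^2+(1-\eta)|\delta y_j|^2\le|\delta w_j|^2+(1+\eta)|\delta v_{j-1}|^2+36\eta|\delta s|^2. \tag{10}
$$

For the output, (5) and $2A/H\le\eta$ give
$$
|\delta v_j|\le(1-\eta)^2\sqrt{1+\eta}\,|\delta y_j|+\eta|\delta s| .
$$
Squaring, with weights $1+\eta$ and $1+1/\eta$ on the two terms, we obtain
$$
(1+\eta)|\delta v_j|^2\le(1-\eta)|\delta y_j|^2+2\eta|\delta s|^2. \tag{11}
$$
Adding (10) and (11) proves (9).

Finally, $(1+\eta)|\delta v_0|^2\le2\eta|\delta s|^2$ by (5), and $|\delta o^+|\le|\delta v_d|$. Summing (9) over $j$ gives
$$
|\delta o^+|^2+\sum_j|\delta w_j^+|^2\le\sum_j|\delta w_j|^2+40d\eta|\delta s|^2 .
$$
By (4), the squared distance between the clock states falls by exactly $|\delta s|^2$. As $40d\eta\le1$, the map $\mu_0$ is nonexpansive, and $\mu\in\mathcal M(k,\tau)$.

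*Step 3: A stationary solution for $\mu_0$.* Each clock is a linear system with a triangular matrix whose diagonal entries equal $\rho<1$. Given its inputs, each register update is a $(1-\lambda_j)$-contraction with bounded range. Backward iteration, one height at a time, therefore gives a stationary solution of $Z_{t+1}=\mu_0(Z_t)+U_{t+1}$ in which $Z_t$ is a function of the shocks up to date $t$. Random variables below refer to this solution.

Let $\mathsf L$ be the lag operator and $\epsilon_i$ the shock to coordinate $i$ of a clock. Then
$$
(1-\rho\mathsf L)u_i=-\sigma\mathsf Lz_{i-1}+\epsilon_i,\qquad (1-\rho\mathsf L)z_i=(\rho-\mathsf L)z_{i-1}+\sigma\epsilon_i .
$$
The filter $(\rho-\mathsf L)/(1-\rho\mathsf L)$ has modulus one on the unit circle, and $\epsilon_i$ is independent of $z_{i-1}$. By induction, $z_i$ is a centered Gaussian process with autocovariance $i\rho^{|t|}$. The signals are thus independent Gaussian AR(1) processes of variance $N$. In particular,
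$$
\mathbb P\{\chi(s)<1\}\le2rdH/\sqrt N\le\eta^2 . \tag{12}
$$

We also need a bound on sign changes. Let $g_t$ be a signal of height $i$, divided by $\sqrt N$. Then $M_t=\rho^{-t}g_t-g_0$ is a martingale independent of $g_0$, with $\mathbb EM_n^2=\rho^{-2n}-1$. A sign change by date $n$ requires $|g_0|\le\max_{t\le n}|M_t|$. Since $g_0$ has a bounded density, Doob's inequality gives
$$
\mathbb P\{\text{sign change within }n\text{ periods}\}\le C\sqrt{n/\ell_i}\qquad(n\le\ell_i). \tag{13}
$$

For a clock of height $j$, the equation for $u_i$ gives $\|u_i\|\le\sigma\sqrt N/(1-\rho)+1/\sigma\le3\sqrt{N\ell_j}$. From (8), $\|w_j\|^2\le5A^2/\lambda_j+B^2$ and $\|o\|^2\le4A^2+1$. Adding these bounds,
$$
\|Z_t\|^2\le B^{19}G^d=\tau/B^2 . \tag{14}
$$

*Step 4: The registers track the labels.* Define the ideal values
$$
v_j^*=Ae_{L(\alpha_j)},\qquad y_j^*=A\bar c_{\alpha_j},
$$
and let $\varepsilon_j=\|v_j-v_j^*\|/A$. By (12), $\varepsilon_0\le\eta$. We claim that
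$$
\varepsilon_j\le\varepsilon_{j-1}+C\eta. \tag{15}
$$

Fix $j$ and drop it from $\lambda$, $\kappa$, and $y^*$. Let $\hat w$ be the stationary register obtained from (8) with the same clocks, with input $v_{j-1}^*$, and with no shocks. Let $\hat y,\hat v$ be the corresponding values in (7). Without the projection, this recursion keeps every block of $\sqrt{2\lambda}\,\hat w$ within norm $2A/\sqrt B$. Hence the projection is inactive, and
$$
\hat y_{b,t+1}=(1-\lambda)\big[(1-\kappa_{b,t})\hat y_{b,t}+2\kappa_{b,t}v^*_{j-1,t}/\sqrt B\big].
$$
Apply (9) to $w_j$ and $\hat w$, with $\delta s=0$, and take expectations. The shocks add $B^2=\eta^2A^2$ to the mean squared distance between the registers. By stationarity the register terms cancel, leaving
$$
\|v_j-\hat v\|\le A(\varepsilon_{j-1}+\eta). \tag{16}
$$

We next compare $\hat y$ with $y^*$. For each $b$, let $\phi_{b,t}\in[0,2]$ be the stationary solution of
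$$
\phi_{b,t+1}=(1-\lambda)[(1-\kappa_{b,t})\phi_{b,t}+2\kappa_{b,t}].
$$
Explicitly,
$$
2-\phi_{b,t}=2\lambda\sum_{n\ge0}(1-\lambda)^n\prod_{i=1}^n(1-\kappa_{b,t-i}). \tag{17}
$$
Symmetry and (12) give $|\mathbb E\kappa_b-\lambda|\le\eta^2\lambda$ and $\mathbb E\kappa_b^2\le B\lambda^2$. Since $\kappa_b$ is a function of $s_j$, expansion in Hermite polynomials bounds its autocorrelation at lag $i$ by $(1-1/\ell_j)^i$. A sum of $n$ consecutive values therefore has variance at most $2n\ell_jB\lambda^2=2\eta^4\lambda n$. Also,
$$
\Big|\prod_{i=1}^n(1-\kappa_{b,t-i})-e^{-\lambda n}\Big|\le\sum_{i=1}^n\kappa_{b,t-i}^2+\Big|\sum_{i=1}^n\kappa_{b,t-i}-\lambda n\Big|,
$$
and the right side has mean at most $2\eta^2(\lambda n+\sqrt{\lambda n})$. Insert this in (17) and use $2\lambda\sum_n(1-\lambda)^ne^{-\lambda n}=1+O(\lambda)$. As $|\phi_b-1|\le1$, we get
$$
\mathbb E(\phi_b-1)^2\le\mathbb E|\phi_b-1|\le C\eta^2. \tag{18}
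$$

The vector $\hat y_b-\phi_by_b^*$ always has norm at most $4A/\sqrt B$. Whenever $\kappa_b>0$, we have $\alpha_{j-1}=(b,\alpha_j)$ and so $v_{j-1}^*/\sqrt B=y_b^*$. Thus, while $\alpha_j$ stays constant, this vector is multiplied each period by a factor in $[0,1-\lambda]$.

Take $n=1/(\eta\lambda)$, so that $(1-\lambda)^n\le\eta$ and $n/\ell_{j+1}=\eta^4/r^2$. By (13), the probability that $\alpha_j$ changed in the last $n$ periods is at most
$$
Cr\sum_{i>j}\sqrt{n/\ell_i}\le C\eta^2 .
$$
Hence $\|\hat y_b-\phi_by_b^*\|^2\le C\eta^2A^2/B$. Combine this with (18) and $|y_b^*|^2=A^2/B$, and sum over $b$, to obtain $\|\hat y-y^*\|\le C\eta A$.

By (11), the output in (7) is $1$-Lipschitz in $y$ at fixed $s$. By (6) and consistency, its value at $y^*$ is $(1-2\eta)(1-\eta)\chi(s_{>j})v_j^*$. Using (12), we conclude that $\|\hat v-v_j^*\|\le C\eta A$. Together with (16), this proves (15).

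It follows that $\varepsilon_d\le C/C_0$. By (8), $o$ is within $A\varepsilon_d+1$ in root mean square of $A/\sqrt2$ if the root label is $1$, and of $-A/\sqrt2$ if it is $0$. So $o$ has the wrong sign with probability at most $2(\varepsilon_d+1/A)^2$. Fix $C_0$ large enough to make this at most $0.05$.

*Step 5: Passing to $\mu$.* Apply Lemma 1 with $Y_t=\mu_0(Z_t)$, $T=\tau^2$, and $W_0$ independent of the shocks. By convexity and Step 2,
$$
|Y_t-\mu(W_t)|^2\le(1-1/\tau)|Z_t-W_t|^2+|Z_t|^2/\tau .
$$
Thus $\mathbb E\gamma_t\le B^{-2}$ by (14). Since $G\le B^5$, we have $\log\tau\le26rd\le B^{2/3}$. Using (2), the density $\zeta$ of $Z_T$ satisfies
$$
\|\zeta-\psi\|_1^2\le\frac{4k}\tau+\frac{1+2\log\tau}{B^2}\le\frac2B<(0.05)^2 .
$$
This proves (i). ∎

### Proof of Theorem 1

Let $K=12/\theta$. For large $d$, let $B$ be the power of two in $[d^K,2d^K)$, and let $D=\lfloor B/(8(C_0d)^3)\rfloor\ge1$. Let every rule return the coefficient of degree $D$. Given a root label, generate a consistent labeling downward, drawing each $c_\alpha$ independently and uniformly subject to $R_\alpha(c_\alpha)=L(\alpha)$. The values of $c_\alpha$ at any $D$ distinct points are then uniform on $\mathbb F^D$, whatever $L(\alpha)$ may be.

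We claim that the joint law of the labels of fewer than $(D+1)^j$ fixed leaves below a node of height $j$ does not depend on that node's label. This is trivial for $j=0$. For $j\ge1$, at most $D$ children have $(D+1)^{j-1}$ or more of the chosen leaves below them, and the labels of those children are jointly uniform. Below each other child, the law of the chosen labels does not depend on the child's label, by induction. The subtrees are independent given the children's labels, so the claim follows.

By Proposition 1(ii), each query can be answered by reading one leaf. Fix the algorithm's random seed. Any transcript of fewer than $(D+1)^d$ readings specifies labels on a fixed set of fewer than $(D+1)^d$ leaves, so it has the same probability under both root labels. An algorithm making fewer than $(D+1)^d$ queries therefore returns a $\hat p$ whose law is the same in the two cases. Since
$$
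(0.9-\hat p)_++(\hat p-0.1)_+\ge0.8,
$$
its mean error is at least $0.4$ for some labeling.

It remains to compare parameters. If $\tau_d$ is the value of $\tau$ in Proposition 1, then
$$
\log\tau_d=(K+9+o(1))\,d\log d,\qquad d\log(D+1)=(K-3+o(1))\,d\log d .
$$
Given a large $\tau$, take the largest $d$ with $\tau_d\le\tau$. Because $\log\tau_{d+1}\sim\log\tau_d$ and $(K-3)/(K+9)>1-\theta$, we have $(D+1)^d>\tau^{1-\theta}$. The dimension is at most $(2d^K)^{10}\le(\log\tau)^{120/\theta}$. Padding with coordinates that $\mu$ ignores and maps to zero places the models in $\mathcal M(k,\tau)$. ∎

### Proof of Theorem 2

For the forward implication, it suffices to treat quantified Boolean formulas with a matrix in conjunctive normal form, whose truth is PSPACE-complete (Stockmeyer and Meyer (1973)). We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by fresh variables, quantify these existentially in the innermost position, and tie them to the original by a cycle of implications.

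Represent negation by $1-x$ and conjunction by multiplication, with disjunction given by De Morgan's law. The matrix becomes a polynomial $f_0$ of degree at most three in each variable. Following Shen (1992), consider three operators acting on a variable $x$:
$$
f|_{x=0}\,f|_{x=1},\qquad 1-(1-f|_{x=0})(1-f|_{x=1}),\qquad (1-x)f|_{x=0}+xf|_{x=1}. \tag{19}
$$
The first two represent the quantifiers. The third makes $f$ linear in $x$ and preserves its Boolean values. Apply the quantifiers from the inside out, linearizing every variable before each one. This gives polynomials $f_0,\dots,f_d$, with $d$ polynomial in the length of the formula. Each has degree at most three in every variable, and $f_d$ is the truth value.

Take $D=3$ and the least admissible $B$. Let $i_j$ be the variable on which the $j$th operator acts. Give the root the zero assignment. A child $(b,\alpha)$ of a node of height $j$ inherits its parent's assignment, with variable $i_j$ reset to $b$. Label each node of height $j$ by the value of $f_j$ at its assignment. This labeling is consistent for the rules read from (19), in which $x$ takes its value in the parent's assignment.

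Leaf labels and rules are computable in polynomial time, and $B$, $|\mathcal C|=B^4$, $k$, and $\log\tau$ are polynomially bounded. Step 1 above thus expresses $\mu$ through polynomially many arithmetic operations, square roots, maxima, and evaluations of rules and leaf labels. A signal's sign matters only when its absolute value exceeds $H$, so polynomially many bits of working precision suffice. The family is explicit, and Proposition 1(i) applies.

For the converse, choose a power of two $T$, at most exponential in the length of $z$, that makes the $L_1$ bound in (2) at most $0.01$. Simulate (1) on a dyadic grid with bounded approximate shocks generated from polynomially many fair bits, keeping the mean error per step below $10^{-5}/\tau_z$. By contraction, the mean error at date $T$ is at most $10^{-5}$, and all states have polynomial length. The first coordinate of $X_T$ has density at most $1/2$, so rounding changes its sign with probability at most $0.02$.

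The rounded chain has at most exponentially many states, and its transition probabilities are computable in polynomial space. Recursive squaring computes its $T$-step probabilities to the required precision in polynomial space. This decides $\mathcal L$. ∎

### Proof of Theorem 3

Let $X_t^\circ$ be the stationary solution of (1) with shocks $U_t/(1-h)$. Let $X_t'$ be the stationary solution with independent standard normal shocks $U_t'$. Put
$$
Z_t=(1-h)X_t^\circ+hX_t',\qquad \bar Y_t=(1-h)\mu(X_t^\circ)+h\mu(X_t'),\qquad Y_t=\bar Y_t+hU'_{t+1},
$$
so that $Z_{t+1}=Y_t+U_{t+1}$. Apply the identity
$$
|(1-h)u+hu'|^2=(1-h)|u|^2+h|u'|^2-h(1-h)|u-u'|^2
$$
to $\bar Y_t-\mu(x)$ and to $Z_t-x$. Since $\mu$ is nonexpansive, for every $x$,
$$
|\bar Y_t-\mu(x)|^2-|Z_t-x|^2\le h(1-h)\big[|X_t^\circ-X_t'|^2-|\mu(X_t^\circ)-\mu(X_t')|^2\big].
$$
By stationarity, the square bracket has mean $k(1+(1-h)^{-2})$.

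Apply Lemma 1 conditionally on the whole sequence $U'$, with an independent $W_0$, and then average over $U'$. The pair $(\bar Y_t,W_t)$ involves no shocks later than date $t$, so it is independent of $U'_{t+1}$. Hence
$$
\mathbb E\gamma_t\le kh(1-h)\big(1+(1-h)^{-2}\big)+kh^2\le3kh .
$$
The argument for (2) also gives $\|(1-h)X_0^\circ\|^2\le k\tau$, and so $\|Z_0-W_0\|^2\le7k\tau$.

If $\nu$ is the density of $(1-h)X_0^\circ$, then the conditional density of $Z_T$ is $\nu(\cdot-hX_T')$. Take $T=\lceil\tau/h\rceil$ and note that $\tau/h\ge4$. For $X\sim\psi$, we obtain
$$
\mathbb E\|\nu-\psi(\cdot+hX)\|_1^2\le7kh+3kh(1+\log T)\le12kh\log(\tau/h).
$$
The same holds for $X'$. The triangle inequality and $2\sqrt{12}<7$ finish the proof. ∎

### Proof of Theorem 4

By (2), replacing the simulated states by exact draws from $\psi$ changes the mean error by at most the last term of (3). Assume the draws are exact. Then $S$ is almost surely nonsingular.

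Let $K$ be the density of $N(0,h^2S)$, and let $V_i=(\mu(X^i)+U^i)^{(m)}$, using fresh shocks. The $V_i$ are IID with density $\psi^{(m)}$ and independent of $S$. Since $\hat\psi$ is a conditional expectation of $\tilde\psi=n^{-1}\sum_iK(\cdot-V_i)$, Jensen's inequality lets us bound the error of $\tilde\psi$ instead.

Consider first the bias. Theorem 3, the bound $\omega\le2$, and the inequality $\sqrt u\log(1/u)\le1$ on $(0,1]$ give
$$
\mathbb E\,\omega(u(X-X'))\le7\sqrt{k\Lambda}\,|u|^{1/4}\qquad(u\in\mathbb R).
$$
The kernel $K$ is the conditional law of $h\sum_j\xi_j\Delta_j$, with independent standard normal $\xi_j$. The function $\omega$ is subadditive, and passing to a marginal cannot increase $L_1$ distance. As $\mathbb E|\xi_j|^{1/4}\le1$,
$$
\mathbb E\|\psi^{(m)}*K-\psi^{(m)}\|_1\le7J\sqrt{k\Lambda}\,h^{1/4}.
$$

For the fluctuation, take a further independent $V_0\sim\psi^{(m)}$ and let
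$$
\mathcal E=\{v:|S^{-1/2}(v-V_0)|\le1\}.
$$
Put $\Delta_0=V_1-V_0$. The $J+1$ numbers $\Delta_j^\top(S+\Delta_0\Delta_0^\top)^{-1}\Delta_j$ are exchangeable and sum to $m$. The one with $j=0$ exceeds $1/2$ exactly when $V_1\notin\mathcal E$. Hence $\mathbb P\{V_1\notin\mathcal E\}\le2m/J$.

Split each summand of $\tilde\psi$ according to whether $V_i\in\mathcal E$, and center both parts conditionally on $(S,V_0)$. The parts outside $\mathcal E$ contribute at most $4m/J$ to the mean $L_1$ error. Bounding pointwise standard deviations, the parts inside contribute at most
$$
n^{-1/2}\int\sup_{v\in\mathcal E}K(y-v)\,dy\le n^{-1/2}(1+1/h)^m .
$$
For the last inequality, transform $K$ to a standard normal density and enclose the image of $\mathcal E$ in a cube of side $2/h$. This proves (3).

Finally, choose
$$
J=\Big\lceil\frac{16m}\varepsilon\Big\rceil,\quad h=\frac{(\varepsilon/(28J))^4}{(k\Lambda)^2},\quad n=\Big\lceil\frac{16(1+1/h)^{2m}}{\varepsilon^2}\Big\rceil,\quad T=\Big\lceil\tau\log\frac{4(n+2J)\sqrt{k\tau}}\varepsilon\Big\rceil .
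$$
Each term in (3) is then at most $\varepsilon/4$. The number of evaluations is at most $(n+2J)(T+1)\le\tau(k\Lambda/\varepsilon)^{Cm}$. ∎
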